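# A One-Step Proof of Linear Convergence for the Greedy Path-Following Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov proved that the Greedy Path-Following Method, equipped with a self-concordant set-limited function and a centering tolerance $0<\beta<\frac{2-\sqrt3}{2}$, minimizes a linear objective at a linear rate from any interior starting point, provided that a minimizer exists. We give a shorter proof of this theorem, with the same assumptions and constants. We show that the sum of the objective residual and its a priori upper bound decreases by a fixed factor at each iteration. The proof uses only three textbook properties of self-concordant functions. A short supplement extends linear convergence, with a different constant, to all $\beta\in(0,\frac13]$.

**Keywords** Convex optimization · Interior-point methods · Set-limited functions · Potential functions

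**Mathematics Subject Classification** 90C25 · 90C51

## 1 Introduction

**Motivation** In the classical analysis of path-following methods [2, 4], a $\nu$-self-concordant barrier has a gradient of local norm at most $\sqrt\nu$. Consequently, every iteration multiplies the penalty parameter $t_k$ by $1+\Omega(\nu^{-1/2})$. Nesterov [3] replaced the barrier condition by a weaker one, that of being $\varkappa$-*set-limited*. It bounds the local norm of the gradient only by $\varkappa$, so the classical argument loses the square root.

The main theorem of [3], Theorem 3.2, recovers the square root. It shows that $t_k$ grows geometrically, with average doubling time $O(\sqrt{\kappa_0})$, where $\kappa_0$ is $2\varkappa$ plus a term depending on the starting point. Together with the accuracy estimate in Theorem 3.1 of [3], this gives the complexity bound. The method has no preliminary centering stage. For barriers, an earlier single-phase scheme based on a shifted path appears in [5].

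The proof in [3], which is the only one known to us, has two parts. The first bounds the residual on an exact trajectory, the *deviated path*, and transfers this bound to the iterates by estimating their distance to the path. The result is $\Delta_k\le\kappa_\beta/t_k$, where $\Delta_k$ is the objective residual and $\kappa_\beta$ is a multiple of $\kappa_0$. The second part considers blocks of iterations of a suitable integer length. It sums the reciprocals of the objective decrements over a block, deduces that $t_k$ doubles there, and concludes by induction. A similar summation of reciprocals is used for another path-following scheme in [1, Theorem 5].

We simplify both parts. We obtain the accuracy estimate directly at the iterate, so neither the existence of the path nor the distance to it is needed. More importantly, we remove the blocks. The potential
$$
V_k=\Delta_k+\frac{\kappa_\beta}{t_k}
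$$
contracts at *every* step. If the local norm of the objective vector is large, the first term drops. If it is small, the second term drops. The inequality $a+b\ge2\sqrt{ab}$ covers both cases at once.

The method, the centering lemma and the one-step descent inequality are taken from [3], and we prove the last two below. No result of [3] is assumed.

**Contents** Section 2 gives the accuracy estimate. Section 3 completes the proof of the main theorem. Section 4 is a supplement, which applies the same potential to the larger tolerances that the theorem does not cover.

**Notation and Generalities** Let $\mathbb E$ be a finite-dimensional real space with dual $\mathbb E^*$, and let $Q\subseteq\mathbb E$ be closed and convex, with nonempty interior. Throughout, $F$ is self-concordant with $\operatorname{dom}F=\operatorname{int}Q$. That is, $F$ is closed, convex, three times continuously differentiable, and satisfies $D^3F(x)[h]^3\le2\langle\nabla^2F(x)h,h\rangle^{3/2}$. Its Hessian is nondegenerate, as the definition of the method requires. The local norms are
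$$
\|h\|_x=\langle\nabla^2F(x)h,h\rangle^{1/2},\qquad \|g\|_x^*=\langle g,[\nabla^2F(x)]^{-1}g\rangle^{1/2}.
$$

We use three standard facts, valid for every $x\in\operatorname{int}Q$.

- *Dikin ellipsoid* [2, Theorem 4.1.5]:
$$
\|y-x\|_x<1\quad\Longrightarrow\quad y\in\operatorname{int}Q. \tag{1}
$$
- *Monotonicity of the gradient* [2, Theorem 4.1.7]:
$$
\langle\nabla F(y)-\nabla F(x),y-x\rangle\ge\frac{\|y-x\|_x^2}{1+\|y-x\|_x},\qquad y\in\operatorname{int}Q. \tag{2}
$$
- *Newton step* [2, Theorem 4.1.14]: if $g\in\mathbb E^*$ and $\lambda=\|\nabla F(x)+g\|_x^*<1$, then $x_+=x-[\nabla^2F(x)]^{-1}(\nabla F(x)+g)$ lies in $\operatorname{int}Q$, and
$$
\|\nabla F(x_+)+g\|_{x_+}^*\le\Big(\frac{\lambda}{1-\lambda}\Big)^2. \tag{3}
$$

## 2 Set-Limited Functions

As in [3], the problem is
$$
c_*=\min_{x\in Q}\langle c,x\rangle,
$$
where $c\ne0$ and the minimum is attained at a point $x^*$. From now on, we assume that $F$ has the following property.

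**Definition 2.1** ([3]) The function $F$ is $\varkappa$-*set-limited* if
$$
\langle\nabla F(x),y-x\rangle\le\varkappa,\qquad x\in\operatorname{int}Q,\ y\in Q. \tag{4}
$$

Fix any $x_0\in\operatorname{int}Q$. For $\beta\in[0,\frac12)$, put
$$
\kappa_0=2\varkappa+\langle\nabla F(x_0),x_0-x^*\rangle,\qquad \kappa_\beta=\frac{1-\beta}{1-2\beta}\,\kappa_0 .
$$

The next lemma contains both assertions of [3, Theorem 3.1], the case $\beta=0$ being the bound on the exact path. Its proof applies (2) and (4) at an intermediate point of a segment. This device is used in [3, Theorem 2.1] to bound distances.

**Lemma 2.1** *Let $\beta\in[0,\frac12)$, $t>0$ and $x\in\operatorname{int}Q$ satisfy $\|\nabla F(x)-\nabla F(x_0)+tc\|_x^*\le\beta$. Then*
$$
0<\langle c,x\rangle-c_*\le\frac{\kappa_\beta}{t}. \tag{5}
$$

*Proof* Since $c\neq0$, no interior point is optimal. This gives the first inequality. By (1), it also shows that $h=x^*-x$ has norm $r=\|h\|_x\ge1$.

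Let $\alpha=\frac{\beta}{1-\beta}\in[0,1)$ and $y=x+\alpha h\in\operatorname{int}Q$. Then
$$
\langle\nabla F(y)-\nabla F(x),h\rangle\overset{(2)}{\ge}\frac{\alpha r^2}{1+\alpha r}\ge\frac{\alpha r}{1+\alpha}=\beta r
$$
(for $\alpha=0$, all terms vanish). By assumption, $\langle\nabla F(x)-\nabla F(x_0)+tc,h\rangle\ge-\beta r$. Add these two inequalities and multiply by $1-\alpha$. As $(1-\alpha)h=x^*-y$, we obtain
$$
\begin{aligned}
(1-\alpha)\,t\,\langle c,x-x^*\rangle&\le\langle\nabla F(y)-\nabla F(x_0),x^*-y\rangle\\
&=\langle\nabla F(y),x^*-y\rangle+\langle\nabla F(x_0),y-x_0\rangle+\langle\nabla F(x_0),x_0-x^*\rangle\overset{(4)}{\le}\kappa_0 .
\end{aligned}
$$
Since $1-\alpha=\frac{1-2\beta}{1-\beta}$, this is (5). □

## 3 Greedy Path-Following Method

We write the method of [3] in terms of its penalty parameter.

> **Greedy Path-Following Method**
>
> **Input:** $x_0\in\operatorname{int}Q$ and $\beta\in(0,\frac13]$. Put $t_0=0$ and $\gamma=\frac{\sqrt\beta}{1+\sqrt\beta}-\beta>0$.
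>
> **Step $k\ge0$:**
> $$
> \begin{aligned}
> t_{k+1}&=t_k+\frac{\gamma}{\|c\|_{x_k}^*},\\
> x_{k+1}&=x_k-[\nabla^2F(x_k)]^{-1}\big(\nabla F(x_k)-\nabla F(x_0)+t_{k+1}c\big).
> \end{aligned}\tag{6}
> $$

Denote
$$
\Delta_k=\langle c,x_k\rangle-c_*,\qquad \sigma_k=\|c\|_{x_k}^*,\qquad e_k=\nabla F(x_k)-\nabla F(x_0)+t_kc .
$$
In this notation, the vector in parentheses in (6) is $e_k+\gamma c/\sigma_k$.

**Lemma 3.1** ([3]) *For all $k\ge0$, we have $x_k\in\operatorname{int}Q$, $\|e_k\|_{x_k}^*\le\beta$, and*
$$
\Delta_k-\Delta_{k+1}\ge(\gamma-\beta)\sigma_k. \tag{7}
$$

*Proof* We have $e_0=0$. If the first two claims hold for $k$, then $\|e_k+\gamma c/\sigma_k\|_{x_k}^*\le\beta+\gamma=\frac{\sqrt\beta}{1+\sqrt\beta}$, and (3) gives them for $k+1$. Finally, by the Cauchy–Schwarz inequality,
$$
\Delta_k-\Delta_{k+1}\overset{(6)}{=}\langle c,[\nabla^2F(x_k)]^{-1}e_k\rangle+\gamma\sigma_k\ge(\gamma-\beta)\sigma_k .\qquad\square
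$$

We can now prove the main theorem. Inequality (9) below is exactly the statement of [3, Theorem 3.2]. The restriction on $\beta$ is equivalent to $2\sqrt\beta(1+\sqrt\beta)<1$, that is, to $\gamma>\beta$.

**Theorem 3.1** *Under the assumptions of Sect. 2, let $\beta\in(0,\frac{2-\sqrt3}{2})$ and $N=1+\sqrt{\frac{\kappa_\beta}{\gamma(\gamma-\beta)}}$. Then, for all $k\ge1$, method (6) satisfies*
$$
\langle c,x_k\rangle-c_*\le\frac{\kappa_\beta}{t_k}\le\frac{2\kappa_\beta}{t_1}\Big(1-\frac1N\Big)^{k-1} \tag{8}
$$
*and*
$$
t_k\ge\frac{t_1}{2}\cdot2^{k/N}. \tag{9}
$$

*Proof* For $k\ge1$, Lemmas 2.1 and 3.1 give $0<\Delta_k\le\kappa_\beta/t_k$. Hence $V_k=\Delta_k+\kappa_\beta/t_k$ lies between $\kappa_\beta/t_k$ and $2\kappa_\beta/t_k$. Using $a+b\ge2\sqrt{ab}$ and $t_k\le t_{k+1}$, we get
$$
V_k-V_{k+1}\overset{(6),(7)}{\ge}(\gamma-\beta)\sigma_k+\frac{\kappa_\beta\gamma}{t_kt_{k+1}\sigma_k}
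\ \ge\ \frac{2\sqrt{\kappa_\beta\gamma(\gamma-\beta)}}{t_{k+1}}
\ =\ \frac{2\kappa_\beta}{(N-1)t_{k+1}}\ \ge\ \frac{V_{k+1}}{N-1}. \tag{10}
$$
Thus $V_{k+1}\le(1-\frac1N)V_k$, and (8) follows.

It remains to express the rate in base 2. For $k\le N$, inequality (9) follows from $t_k\ge t_1$. For $k>N$ we have $k\ge2$, and Bernoulli's inequality gives $1-\frac1N\le(1-\frac1k)^{k/N}$ and $(1+\frac1{k-1})^{k-1}\ge2$. Therefore
$$
\frac{2t_k}{t_1}\overset{(8)}{\ge}\Big(1-\frac1N\Big)^{-(k-1)}\ge\Big(1+\frac1{k-1}\Big)^{(k-1)k/N}\ge2^{k/N}.\qquad\square
$$

Since $t_1=\gamma/\|c\|_{x_0}^*$, estimate (8) gives $\langle c,x_k\rangle-c_*\le\epsilon$ for every $k\ge1$ such that
$$
k\ge1+N\ln\frac{2\kappa_\beta\|c\|_{x_0}^*}{\gamma\epsilon}.
$$
For fixed $\beta$ and a starting point with $\kappa_0=O(\varkappa)$, the factor $N$ is $O(\sqrt\varkappa)$. Estimate (8) is also asymptotically sharper than (9), which would give $N/\ln2$ in front of the logarithm.

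## 4 Larger Centering Tolerances

Method (6) is defined for all $\beta\in(0,\frac13]$, but (7) guarantees no descent when $\gamma\le\beta$. We can cover this range by evaluating the potential on the exact path. Nothing in this section is needed for Theorem 3.1.

We use two more standard facts. First, the conjugate $F_*(s)=\sup_x[\langle s,x\rangle-F(x)]$ is self-concordant, and $\nabla F_*$ is the inverse of the map $\nabla F$ [4, Sect. 2.4]. In particular, the local norm of $F_*$ at $\nabla F(x)$ is $\|\cdot\|_x^*$. Second, by [2, Theorems 4.1.5 and 4.1.6] applied to $F_*$,
$$
\|s-\nabla F(x)\|_x^*\le\rho<1\quad\Longrightarrow\quad s\in\operatorname{dom}F_*,\quad\nabla^2F_*(s)\succeq(1-\rho)^2[\nabla^2F(x)]^{-1}. \tag{11}
$$

**Theorem 4.1** *Under the assumptions of Sect. 2, let $\beta\in(0,\frac13]$ and $\delta=\gamma(1-\beta-\gamma)$. Then, for all $k\ge1$, method (6) satisfies*
$$
\langle c,x_k\rangle-c_*\le\frac{\kappa_\beta}{t_k},\qquad t_k\ge\frac{t_1}{2}\Big(1+\frac{\delta}{\sqrt{\kappa_0}}\Big)^{k-1}.
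$$

*Proof* The first bound again follows from Lemmas 2.1 and 3.1. Let $s(t)=\nabla F(x_0)-tc$. For $t\in[t_k,t_{k+1}]$, Lemma 3.1 gives $\|s(t)-\nabla F(x_k)\|_{x_k}^*\le\beta+\gamma<1$. Hence the points $y_k=\nabla F_*(s(t_k))$ are well defined, and
$$
\langle c,y_k-y_{k+1}\rangle=\int_{t_k}^{t_{k+1}}\langle c,\nabla^2F_*(s(t))c\rangle\,dt\overset{(11)}{\ge}(1-\beta-\gamma)^2\gamma\sigma_k .
$$
Since $\nabla F(y_k)=s(t_k)$, Lemma 2.1 with zero tolerance shows that $W_k=\langle c,y_k\rangle-c_*+\kappa_0/t_k$ lies between $\kappa_0/t_k$ and $2\kappa_0/t_k$. As in (10),
$$
W_k-W_{k+1}\ge(1-\beta-\gamma)^2\gamma\sigma_k+\frac{\kappa_0\gamma}{t_kt_{k+1}\sigma_k}\ge\frac{2\delta\sqrt{\kappa_0}}{t_{k+1}}\ge\frac{\delta}{\sqrt{\kappa_0}}\,W_{k+1}.
$$
Therefore $\kappa_0/t_k\le W_k\le(2\kappa_0/t_1)(1+\delta/\sqrt{\kappa_0})^{-(k-1)}$. □
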